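\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\Areg}{\mathcal{A}_{\rm reg}}
\newcommand{\Nw}{\mathcal{N}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{On semismooth$^*$ path-following without uniformity and its optimal exponential grid error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
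We approximate a Lipschitz continuous solution of $0\in F(t,x(t))$, $t\in[0,T]$, on a uniform grid with $N$ steps of length $h$. The semismooth$^*$ path-following method of Roubal and Valdman has the grid error $o(h)$ when $F$ is uniformly semismooth$^*$ along the path. We show that without uniformity their one-step scheme need not converge, even for a piecewise linear scalar equation. We therefore add a predictor of variable order and a safeguard based on a residual error bound.

Two settings are treated. Under semismoothness$^*$ at almost every point of the path, we obtain the error $o(h)$ with $N+o(N)$ Newton steps for most small shifts of the evaluation times. For subanalytic data, no semismoothness$^*$ assumption and no shift are needed, and the error $O(e^{-\Lambda})$ costs $N+O(N\log(1+\Lambda/N))$ Newton steps for each $\Lambda\ge\log^2N$. In particular, $1+\varepsilon$ steps per node on average give the error $O(e^{-c/h})$ at all nodes, including those next to kinks of the path. A lower bound for analytic equations shows that this exponential rate is optimal.
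\end{abstract}

\section{Introduction}

The semismooth$^*$ Newton method of H.~Gfrerer and J.~Outrata \cite{GO21} solves an inclusion $0\in G(x)$, where $G:\R^n\tto\R^n$ has a closed graph, by alternating two steps. The approximation step replaces the current point $u$ by a point $(\hat x,\hat y)\in\gph G$ near $(u,0)$. The Newton step builds matrices $A$ and $B$ from normals to the graph at this point and moves to $\hat x-A^{-1}B\hat y$. Under semismoothness$^*$ at the solution and a bound on these matrices, the convergence is locally superlinear.

T.~Roubal and J.~Valdman \cite{RV24} applied this iteration to the problem of following a mapping $x:[0,T]\longrightarrow\R^n$ with
\begin{equation}\label{eqProblem}
0\in F(t,x(t))\quad\text{for each}\quad t\in[0,T],
\end{equation}
where $F:\R\times\R^n\tto\R^n$. At each node $t_k=kh$, $h=T/N$, they take one Newton step for $F(t_k,\cdot)$ from the previous iterate. Their main estimate \cite[Theorem 5.1]{RV24} is the following. Conditions (A1) and (A2), stated in Sections \ref{secSemi} and \ref{secMethod}, say that the path is Lipschitz continuous and that both steps can be carried out near it with uniform constants.

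\begin{theorem}[Roubal and Valdman]\label{thmRV}
Suppose that {\rm (A1)} and {\rm (A2)} hold and that $F(t,\cdot)$ is semismooth$^*$ at $(x(t),0)$ uniformly in $t\in[0,T]$. If $N$ is large and $\|x_0-x(0)\|\le\ell h$, where $\ell$ is a Lipschitz constant of the path, then the one-step method satisfies $\max_k\|x_k-x(t_k)\|\le\ell h$.
\end{theorem}

The journal version \cite{RV25} obtains the error $o(h)$, again under uniform semismoothness$^*$. This assumption can fail as soon as the path has a kink. For point-wise semismooth$^*$ mappings, \cite[Section 6]{RV24} gives a one-step estimate on an adaptive grid. It relies on an auxiliary globally convergent method and bounds neither the number of nodes nor the work. The recent semilocal theory in \cite{R26} concerns a single inclusion.

Higher orders are known in other settings. A.~Dontchev, M.~Krastanov, R.~Rockafellar, and V.~Veliov \cite{DKRV13} obtained the error $O(h^4)$ for strongly regular variational inequalities by solving two linearized variational inequalities at each node. D.~Liao-McPherson, M.~Nicotra, and I.~Kolmanovsky \cite{LNK18} proved local estimates for a semismooth predictor-corrector method, whose corrector is repeated until the residual is small. Extrapolation gives any fixed order $O(h^p)$ in time-varying optimization with a sufficiently smooth path \cite{BCS20,KMT25}. The predictor closest to ours is that of T.~Kamijima, N.~Marumo, and A.~Takeda \cite{KMT25}, who extrapolate past iterates and choose the highest order, up to a fixed bound, that passes an acceptance test. Global polynomial approximation of smooth solution paths is studied in \cite{DGG24}.

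We improve Theorem \ref{thmRV} and its $o(h)$ version in two directions. In place of uniform semismoothness$^*$ we assume one of its consequences, the residual error bound (A3). First, if semismoothness$^*$ holds merely for almost every $t$, then the error $o(h)$ is reached with $N+o(N)$ Newton steps, for most small shifts of the evaluation times (Theorem \ref{thmPointwise}). Second, and this is our main result, if the data are subanalytic, then for each $\Lambda\ge\log^2N$ we obtain
\[
\max_{0\le k\le N}\|x_k-x(t_k)\|\le\mu e^{-\Lambda}\quad\text{with at most}\quad N+CN\log\Big(1+\frac{\Lambda}{N}\Big)\quad\text{Newton steps},
\]
where $\mu$ and $C$ do not depend on $N$ and $\Lambda$ (Theorem \ref{thmMain}). Thus $(1+\varepsilon)N$ linear systems give the error $O(e^{-c/h})$. The method moves forward in time and does not know where the kinks are. No deterministic method with $O(N)$ evaluations of the data and their first derivatives has a superexponential rate on all analytic equations (Theorem \ref{thmLower}).

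Section \ref{secPre} fixes the notation and lists the facts from subanalytic geometry that we use. Section \ref{secSemi} measures how far semismoothness$^*$ along a path is from being uniform. Section \ref{secMethod} shows that Theorem \ref{thmRV} fails without uniformity and describes the modified method.

Sections \ref{secPoint} and \ref{secMain} contain the two estimates above, and Section \ref{secLower} contains the lower bound. In Section \ref{secAppl} we verify the assumptions for strongly regular generalized equations, including the diode circuits from \cite{RV24}.

\section{Preliminaries}\label{secPre}

All vector norms, including those on products, are Euclidean. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $(A\mid B)$ is the horizontal concatenation. We write $\ball[x,\delta]$ for the closed ball, $|E|$ for the Lebesgue measure of $E\subset\R$, $\#E$ for the cardinality, and $\log^+s:=\max\{0,\log s\}$. The backward differences of a sequence $(y_k)$ are $\Delta^0y_k:=y_k$ and $\Delta^{j+1}y_k:=\Delta^jy_k-\Delta^jy_{k-1}$. Induction on $p$ gives
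\begin{equation}\label{eqGregory}
y_k=\sum_{j=0}^{p-1}\Delta^jy_{k-1}+\Delta^py_k\quad\text{for}\quad 1\le p\le k.
\end{equation}

Let $\Omega$ be a closed set and $z\in\Omega$. A vector $z^*$ is a \emph{regular normal} at $z$ if $\langle z^*,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in\Omega$. The \emph{limiting normal cone} $N_\Omega(z)$ consists of the limits of regular normals at points tending to $z$. The next two notions come from \cite{GO21}.

\begin{definition}
Consider $G:\R^n\tto\R^n$ with a closed graph and $\bar z\in\gph G$.
\begin{enumerate}
\item[(i)] $G$ is \emph{semismooth$^*$} at $\bar z$ if for each $\varepsilon>0$ there is $\delta>0$ such that $|\langle z^*,z-\bar z\rangle|\le\varepsilon\|z^*\|\|z-\bar z\|$ for each $z\in\gph G\cap\ball[\bar z,\delta]$ and each $z^*\in N_{\gph G}(z)$.
\item[(ii)] $\Areg G(\bar z)$ is the set of pairs $(A,B)$ of $n\times n$ matrices such that $A$ is non-singular and each row of $(A\mid -B)$ belongs to $N_{\gph G}(\bar z)$.
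\end{enumerate}
\end{definition}

A set $\Omega\subset\R^m$ is \emph{subanalytic} if near each point of $\R^m$ it is a projection of a bounded semianalytic set. We call a set \emph{definable} if it is globally subanalytic, that is, if it belongs to the o-minimal structure $\R_{\rm an}$. Semialgebraic sets and bounded subanalytic sets are definable, and definable sets are subanalytic. A mapping is definable if its graph is. We use the following facts, see \cite{D86,DM96}.

\begin{enumerate}
\item[(S1)] A set described by a first-order formula in definable sets is definable, and so are its connected components. A definable family of nonempty sets has a definable selection.
\item[(S2)] A definable subset of $\R$ is a finite union of points and open intervals. Given a definable function on this set, the intervals can be chosen so that the function is $C^1$ and monotone on each of them. In a definable family, the number of points and intervals is bounded independently of the parameter.
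\item[(S3)] A definable set has a finite partition into definable $C^1$ manifolds (strata) with Whitney's property (a): if points $z_i$ of one stratum tend to a point $z$ of a stratum $M$ and the tangent spaces at $z_i$ converge, then the limit contains the tangent space to $M$ at $z$.
\item[(S4)] A definable function $\varphi:(0,s_0)\longrightarrow\R$ is given, for small $s$, by a convergent Puiseux series $\sum_{i\ge i_0}c_is^{i/p}$ with $i_0\in\mathbb Z$ and $p\in\mathbb N$.
\end{enumerate}

The next lemma is a form of the projection formula from \cite{BDLS07}.

\begin{lemma}\label{lemCurve}
Let $z(\cdot)$ be a definable mapping from a subset of $\R$ to a closed definable set $\Omega$. Then, for all but finitely many $\rho$ in its domain, $\dot z(\rho)$ exists and is orthogonal to $N_\Omega(z(\rho))$.
\end{lemma}
\begin{proof}
Stratify $\Omega$ by (S3). A regular normal at a point is orthogonal to the stratum through this point. By property (a), the same holds for limiting normals. By (S2), all but finitely many $\rho$ have a neighborhood on which $z(\cdot)$ is $C^1$ and stays in one stratum.
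\end{proof}

\section{Semismoothness$^*$ along a path}\label{secSemi}

Put $G_t:=F(t,\cdot)$ and $\bar z(t):=(x(t),0)$. Our first standing assumption is:
\begin{enumerate}
\item[(A1)] $\gph F$ is closed, and $x(\cdot)$ satisfies \eqref{eqProblem} and is Lipschitz continuous with a constant $\ell$.
\end{enumerate}

\begin{definition}
For $t\in[0,T]$ and $\rho>0$, the \emph{modulus of semismoothness$^*$} is
\[
\omega(t,\rho):=\frac1\rho\sup\big\{|\langle z^*,z-\bar z(t)\rangle| : z\in\gph G_t,\ \|z-\bar z(t)\|<\rho,\ z^*\in N_{\gph G_t}(z),\ \|z^*\|\le1\big\}.
\]
\end{definition}

We have $0\le\omega\le1$, and $\rho\longmapsto\rho\,\omega(t,\rho)$ is nondecreasing. The mapping $G_t$ is semismooth$^*$ at $\bar z(t)$ if and only if $\omega(t,\rho)\to0$ as $\rho\downarrow0$. The uniform semismoothness$^*$ in Theorem \ref{thmRV} means that
\begin{equation}\label{eqUniform}
\lim_{\rho\downarrow0}\ \sup_{t\in[0,T]}\omega(t,\rho)=0.
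\end{equation}

\begin{lemma}\label{lemMeas}
Under {\rm (A1)}, the function $\omega(\cdot,\rho)$ is Lebesgue measurable for each $\rho>0$.
\end{lemma}
\begin{proof}
Fix any $\delta\ge0$. Limiting normals are limits of proximal normals \cite[Exercise 6.18]{RW98}. Hence $\omega(t,\rho)>\delta$ if and only if there are a point $z$, a unit vector $z^*$, and $\lambda>0$ such that $(t,z)\in\gph F$ and
\[
\|z-\bar z(t)\|<\rho,\qquad|\langle z^*,z-\bar z(t)\rangle|>\delta\rho,\qquad\dist(z+\lambda z^*,\gph G_t)\ge\lambda.
\]
Since $\gph F$ is closed, $(t,z')\longmapsto\dist(z',\gph G_t)$ is lower semicontinuous. So these conditions define a Borel set of quadruples $(t,z,z^*,\lambda)$. Projections of Borel sets are Lebesgue measurable \cite[Theorem 21.10]{K95}.
\end{proof}

Closed subanalytic sets are semismooth$^*$ at each point by a theorem of A.~Jourani \cite{J07}; see also \cite{BDL09}. We need to control the dependence on $t$. Part (i) below bounds the range of scales on which the modulus is large. Part (ii) is a quantitative counterpart of the generic validity of Whitney's condition (b) \cite{W65}.

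\begin{proposition}\label{propTame}
Suppose that {\rm (A1)} holds and that the graphs of $F$ and $x(\cdot)$ are subanalytic. Then there are $L\ge1$, $\gamma\in(0,1]$, and a finite set $\Sigma\subset[0,T]$ containing $0$ such that, with $d(t):=\dist(t,\Sigma)$, we have:
\begin{enumerate}
\item[\rm (i)] for each $t\in[0,T]$ and each $\delta\in(0,1/2]$, the set $E(t,\delta):=\{\rho\in(0,1):\omega(t,\rho)>\delta\}$ is covered by at most $L$ intervals of the form $[a,\delta^{-L}a]$ with $a>0$;
\item[\rm (ii)] $d(t)\,\omega(t,\rho)\le L\rho^\gamma$ for each $t\in[0,T]$ and each $\rho\in(0,1)$;
\item[\rm (iii)] $x(\cdot)$ is analytic outside $\Sigma$, and $\|x^{(j)}(t)\|\le L^j(j-1)!\,d(t)^{1-j}$ for each $t\in[0,T]\setminus\Sigma$ and each $j\ge1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Intersecting $\gph F$ with a large compact box does not change $\omega$ on $[0,T]\times(0,1)$. So we may assume that $F$ is definable, and then $\omega$ is definable on this set by (S1). Each assertion remains true when $L$ or $\Sigma$ is enlarged, so we treat them separately.

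(i) Fix any $\delta\in(0,1/2]$. For $\rho\in E(t,\delta)$ select, definably in $(t,\rho)$, a point $z\in\gph G_t$ and a normal $z^*\in N_{\gph G_t}(z)$ with $\|z^*\|\le1$, $\|z-\bar z(t)\|<\rho$, and $|\langle z^*,z-\bar z(t)\rangle|>\delta\rho$. Write $z-\bar z(t)=Rv$ with $R>0$ and $\|v\|=1$. Then
\[
\delta\rho<R<\rho\quad\text{and}\quad|\langle z^*,v\rangle|>\delta.
\]
Let a dot denote the derivative in $\rho$. By Lemma \ref{lemCurve}, for each $t$ the equality $\langle z^*,\dot z\rangle=0$ holds outside a finite set, and these finite sets form a definable family. Hence (S2) gives a number $J$, independent of $t$, with the following property. The set $E(t,\delta)$ is a union of finitely many points and at most $J$ open intervals, on each of which $R$ and $v$ are $C^1$, the $2n$ coordinates of $v$ are monotone, and $\langle z^*,\dot z\rangle=0$.

On such an interval, $\dot R\langle z^*,v\rangle=-R\langle z^*,\dot v\rangle$, so $\delta|\dot R|/R\le\|\dot v\|$. For points $a<b$ of the interval we get
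\[
\log\frac{\delta b}{a}\le\log\frac{R(b)}{R(a)}\le\frac1\delta\int_a^b\|\dot v\|\,d\rho\le\frac{4n}{\delta}.
\]
Consequently,
\[
\Gamma(\delta):=\sup\Big(\{1\}\cup\big\{b/a:[a,b]\subset E(t,\delta)\text{ for some }t\in[0,T],\ 0<a\le b\big\}\Big)\le\big(\delta^{-1}e^{4n/\delta}\big)^J<\infty.
\]
The function $\Gamma$ is finite, nonincreasing, and definable. By (S4), $\Gamma(\delta)\le\delta^{-L}$ on $(0,1/2]$ for large $L$. By (S2), the number of components of $E(t,\delta)$ is bounded independently of $(t,\delta)$. This proves (i).

(ii) Consider the definable function $\bar\omega(t):=\limsup_{(s,\rho)\to(t,0)}\omega(s,\rho)$. Suppose that it is positive at infinitely many points. By (S2), $\bar\omega>\delta$ on an open interval for some $\delta\in(0,1/2]$. The definable function $t\longmapsto\inf(E(t,\delta)\cup\{1\})$ is positive by (i). By (S2), it is bounded away from zero on an open subinterval. There we have $\bar\omega\le\delta$, a contradiction.

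So we can include the set $\{\bar\omega>0\}$ in $\Sigma$. If $t_i\to t$ and $\rho_i\downarrow0$, then $d(t_i)\omega(t_i,\rho_i)\to0$, because $d(t)=0$ or $\bar\omega(t)=0$. By compactness, the bounded definable function $\rho\longmapsto\sup_td(t)\omega(t,\rho)$ tends to zero as $\rho\downarrow0$. Now (ii) follows from (S4).

(iii) Fix any $\bar t\in[0,T]$. By (S4), $x(\bar t\pm s)$ is a convergent power series in $s^{1/p}$ for small $s>0$, on each side of $\bar t$ that lies in $[0,T]$. Lipschitz continuity excludes powers of $s$ with exponents in $(0,1)$. Thus $\dot x(\bar t\pm s)=\psi_\pm(s^{1/p})$ with $\psi_\pm$ holomorphic near zero. For each $t\ne\bar t$ in a neighborhood of $\bar t$, the derivative $\dot x$ therefore extends holomorphically to the disc with center $t$ and radius $|t-\bar t|/2$, with a bound $M$ independent of $t$. Cauchy's estimate gives
\[
\|x^{(j)}(t)\|\le M(j-1)!\,\big(2/|t-\bar t|\big)^{j-1}.
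\]
Cover $[0,T]$ by finitely many such neighborhoods and include their centers in $\Sigma$.
\end{proof}

\section{Safeguarded semismooth$^*$ path-following method}\label{secMethod}

The method has access to $F$ only through a rule that performs the approximation step and selects the matrices. We assume that there are positive constants $\alpha,\eta,\kappa$, and $\mu$ such that the following holds for each $t\in[0,T]$ and each $u\in\ball[x(t),\alpha]$.
\begin{enumerate}
\item[(A2)] The rule returns $(\hat x,\hat y)\in\gph G_t$ with $\|(\hat x-x(t),\hat y)\|\le\eta\|u-x(t)\|$. If $u\ne x(t)$, it also returns $(A,B)\in\Areg G_t(\hat x,\hat y)$ with $\|A^{-1}\|\|(A\mid B)\|_F\le\kappa$.
\item[(A3)] The \emph{residual} $r_t(u):=\|(\hat x-u,\hat y)\|$ satisfies $\|u-x(t)\|\le\mu\,r_t(u)$.
\end{enumerate}
The Newton point is $\Nw_t(u):=\hat x-A^{-1}B\hat y$. Condition (A2) asks for an element of the set $\mathcal G^{\eta,\kappa}_{G_t,x(t)}(u)$ from \cite{GO21,RV24}. In \cite{RV24} its existence is assumed when $0\notin G_t(u)$, which is the same as $u\ne x(t)$ when the ball contains no other solution. We enlarge $\mu$ so that $\mu\ge1+\eta$. Then
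\begin{equation}\label{eqEquiv}
\mu^{-1}r_t(u)\le\|u-x(t)\|\le\mu\,r_t(u)\quad\text{for each}\quad u\in\ball[x(t),\alpha].
\end{equation}

The basic estimate \cite[Proposition 4.3]{GO21} takes the following form.

\begin{lemma}\label{lemNewton}
Assume {\rm (A1)} and {\rm (A2)}. If $0<\|u-x(t)\|\le\alpha$ and $\rho>\eta\|u-x(t)\|$, then
\[
\|\Nw_t(u)-x(t)\|\le\kappa\rho\,\omega(t,\rho).
\]
\end{lemma}
\begin{proof}
We have $\|(\hat x,\hat y)-\bar z(t)\|<\rho$. Applying the definition of $\omega$ to each row of $(A\mid-B)$, we get $\|A(\hat x-x(t))-B\hat y\|\le\|(A\mid B)\|_F\,\rho\,\omega(t,\rho)$. It remains to apply $A^{-1}$.
\end{proof}

\begin{remark}\label{remA3}
The assumptions of Theorem \ref{thmRV} imply (A3), after $\alpha$ is decreased. Indeed, \eqref{eqUniform} and Lemma \ref{lemNewton} with $\rho:=2\eta\|u-x(t)\|$ give $\|\Nw_t(u)-x(t)\|\le\frac12\|u-x(t)\|$. Hence
\[
\|u-x(t)\|\le2\|u-\Nw_t(u)\|\le2(1+\kappa)\,r_t(u).
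\]
Condition (A3) also follows, for small $\alpha$, from (A2) and uniform strong metric subregularity along the path, studied in \cite{RV24,R25}. That property gives $\|\hat x-x(t)\|\le\kappa'\|\hat y\|$ with $\kappa'$ independent of $t$, and so $\|u-x(t)\|\le(1+\kappa')r_t(u)$.
\end{remark}

Without \eqref{eqUniform}, Newton steps alone may lose the path on every uniform grid.

\begin{example}
Let $n=1$, $T=1$, and
\[
F(t,u):=u-2t+5\max\big\{-|t|,\min\{u-2t,|t|\}\big\}.
\]
This function is piecewise linear, hence semismooth$^*$ everywhere, and its slopes in $u$ are $1$ and $6$. The unique solution is $x(t)=2t$. Conditions (A1)--(A3) hold with $(\hat x,\hat y):=(u,F(t,u))$, $B:=1$, and $A$ a one-sided derivative of $G_t$ at $u$. If $|u-2t|>t>0$, then $|\Nw_t(u)-2t|=5t$.

Start from $x_0=x(0)$ and take any positive number of Newton steps at each of the nodes $t_1,\dots,t_N$. Since $|x_0-2t_1|=2h>t_1$, we get $|x_1-2t_1|=5t_1$. If $k\ge1$ and $|x_k-2t_k|=5t_k$, then $|x_k-2t_{k+1}|\ge(5k-2)h>t_{k+1}$, so $|x_{k+1}-2t_{k+1}|=5t_{k+1}$. Thus $|x_N-x(1)|=5$ for each $N$.
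\end{example}

We therefore accept a Newton step only if it halves the residual. Otherwise we use a direct search, for which we fix a sequence $(w_i)$ that is dense in $\R^n$.

\begin{algorithm}[Corrector]\label{algCorr}
The input is a time $t$, a point $u$, and a tolerance $\tau>0$.
\begin{enumerate}
\item If $r_t(u)\le\tau$, return $u$.
\item \textbf{Newton step:} Compute $v:=\Nw_t(u)$. If $r_t(v)\le r_t(u)/2$, set $u:=v$ and go to 1.
\item \textbf{Search step:} Find the least $i$ such that $v:=u+r_t(u)w_i$ satisfies $r_t(v)\le r_t(u)/2$. Set $u:=v$ and go to 1.
\end{enumerate}
\end{algorithm}

The predictor sums the backward difference series from \eqref{eqGregory} as long as its terms stay below a geometric sequence. The shift $\theta$ is needed only in Section \ref{secPoint}.

\begin{algorithm}[Path-following]\label{algPath}\leavevmode
\begin{enumerate}
\item Choose $N\in\mathbb N$ and set $h:=T/N$. Choose $Q\ge2$, $\tau\in(0,h]$, $\theta\in[0,\tau]$, and $u_0\in\ball[x(0),\ell h]$. Set $t_k:=kh$ and $s_k:=\max\{0,t_k-\theta\}$ for $k=0,\dots,N$. Set $k:=0$.
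\item \textbf{Correction:} Let $x_k$ be the output of Algorithm \ref{algCorr} for $s_k$, $u_k$, and $\tau$. If $k=N$, stop. Otherwise set $k:=k+1$.
\item \textbf{Prediction:} If $k=1$, set $u_1:=x_0$. If $k\ge2$, find the largest $m\in\{2,\dots,k\}$ such that
\begin{equation}\label{eqTest}
\|\Delta^jx_{k-1}\|\le hQ^{-j}\quad\text{whenever}\quad2\le j<m,
\end{equation}
and set $u_k:=\sum_{j=0}^{m-1}\Delta^jx_{k-1}$. Go to 2.
\end{enumerate}
\end{algorithm}

We denote by $W$ the total number of Newton steps, the rejected ones included, and by $W_s$ the total number of search steps. The next two statements show that the method is well defined. They use no semismoothness$^*$.

\begin{lemma}\label{lemPass}
Assume {\rm (A1)--(A3)}. There are $\nu\ge2$, $K\in\mathbb N$, and $\bar r\in(0,1/\nu)$ such that for each $t\in[0,T]$ and each $u\in\ball[x(t),\alpha]$ with $0<r:=r_t(u)\le\bar r$, the search step ends with $i\le K$, the Newton point and all trial points lie in $\ball[x(t),\alpha]$, and
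\begin{equation}\label{eqPass}
r_t(\Nw_t(u))\le\nu^2\,\omega(t,\nu r)\,r.
\end{equation}
\end{lemma}
\begin{proof}
Let $\nu:=\max\{2,2\eta\mu,\kappa\mu\}$. By compactness, find $K$ such that the balls $\ball[w_i,1/(2\mu)]$, $i\le K$, cover $\ball[0,\mu]$. Choose $\bar r\in(0,1/\nu)$ with $\kappa\nu\bar r\le\alpha$ and $(\mu+\|w_i\|)\bar r\le\alpha$ for each $i\le K$.

By \eqref{eqEquiv}, the first $K$ trial points lie in $\ball[x(t),\alpha]$, and $(x(t)-u)/r\in\ball[0,\mu]$. So one of them is within $r/(2\mu)$ of $x(t)$, and its residual is at most $r/2$. Further, $\nu r>\eta\|u-x(t)\|$, and Lemma \ref{lemNewton} gives $\|\Nw_t(u)-x(t)\|\le\kappa\nu r\,\omega(t,\nu r)\le\alpha$. Now \eqref{eqEquiv} yields \eqref{eqPass}.
\end{proof}

\begin{proposition}\label{propBasic}
Assume {\rm (A1)--(A3)}, put $C_0:=\mu(3\mu+2\ell+1)$, and let $C_0h\le\min\{\alpha,\bar r\}$. Then Algorithm \ref{algPath} is well defined, and for each $k$ we have $u_k\in\ball[x(s_k),\alpha]$,
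\begin{equation}\label{eqBasic}
r_{s_k}(u_k)\le C_0h,\quad\text{and}\quad\|x_k-x(t_k)\|\le\mu\tau+\ell\theta.
\end{equation}
Each node takes at most $1+\log_2(C_0h/\tau)$ Newton steps. The total number of approximation steps is at most $N+1+W+KW_s$.
\end{proposition}
\begin{proof}
Suppose that $\|x_i-x(s_i)\|\le\mu\tau$ for each $i<k$. If $k\ge2$, then $\tau\le h$ and \eqref{eqTest} give
\[
\|u_k-x(s_k)\|\le\|x_{k-1}-x(s_k)\|+\|\Delta x_{k-1}\|+h\sum_{j\ge2}Q^{-j}\le(\mu+\ell)h+(2\mu+\ell)h+h=\frac{C_0h}{\mu}.
\]
The resulting bound clearly holds for $k=0,1$ as well. Hence $u_k\in\ball[x(s_k),\alpha]$ and $r_{s_k}(u_k)\le C_0h\le\bar r$. By Lemma \ref{lemPass}, each pass through the corrector stays in the ball and at least halves the residual. So the corrector stops within the stated number of steps, and $\|x_k-x(s_k)\|\le\mu\tau$. This completes the induction and proves \eqref{eqBasic}. The rule is applied only at the points $u_k$, at the Newton points, and at the trial points.
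\end{proof}

\section{Grid error under point-wise semismoothness$^*$}\label{secPoint}

We first keep the error $o(h)$ and, asymptotically, one Newton step per node, while dropping \eqref{eqUniform}. The error is measured at the original nodes $t_k$. The shift serves only to keep most evaluation times away from a set of small measure, and it can be drawn at random.

\begin{theorem}\label{thmPointwise}
Assume {\rm (A1)--(A3)} and suppose that $G_t$ is semismooth$^*$ at $(x(t),0)$ for almost every $t\in[0,T]$. Then there are positive numbers $\varepsilon_N\to0$ and measurable sets $\Theta_N\subset[0,\varepsilon_Nh]$ with $|\Theta_N|/(\varepsilon_Nh)\to1$ such that, for large $N$, Algorithm \ref{algPath} with $\tau:=\varepsilon_Nh$, any $\theta\in\Theta_N$, and any $Q\ge2$ satisfies
\[
\max_{0\le k\le N}\|x_k-x(t_k)\|\le(\mu+\ell)\varepsilon_Nh=o(h),\qquad W\le N+o(N),\qquad W_s=o(N).
\]
If \eqref{eqUniform} holds, then one can take $\Theta_N=[0,\varepsilon_Nh]$, with at most one Newton step at each node and no search step.
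\end{theorem}
\begin{proof}
Put $\varphi_N(t):=\omega(t,\nu C_0h)$ and $a:=2\nu^2C_0$. By Lemma \ref{lemMeas} and dominated convergence, $I_N:=T^{-1}\int_0^T\varphi_N(t)\,dt\to0$. Let
\[
\varepsilon_N:=\max\{I_N,1/N\}^{1/4}\quad\text{and}\quad H_N:=\{t\in[0,T]:a\varphi_N(t)>\varepsilon_N\}.
\]
The error estimate follows from \eqref{eqBasic}.

Suppose that $s_k\notin H_N$ and $r:=r_{s_k}(u_k)>\tau$. By \eqref{eqPass}, \eqref{eqBasic}, and the monotonicity of $\rho\,\omega(s_k,\rho)$,
\[
r_{s_k}(\Nw_{s_k}(u_k))\le\nu^2C_0h\,\varphi_N(s_k)\le\tau/2<r/2.
\]
So a node with $s_k\notin H_N$ takes at most one Newton step and no search step.

Let $b(\theta):=\#\{k\in\{1,\dots,N\}:t_k-\theta\in H_N\}$. The intervals $[t_k-\tau,t_k]$ do not overlap, so Markov's inequality gives
\[
\int_0^\tau b(\theta)\,d\theta\le|H_N|\le aTI_N/\varepsilon_N\le aT\varepsilon_N^3=aN\varepsilon_N^2\tau.
\]
Hence $\Theta_N:=\{\theta\in[0,\tau]:b(\theta)\le N\varepsilon_N\}$ has measure at least $(1-a\varepsilon_N)\tau$. For $\theta\in\Theta_N$, Proposition \ref{propBasic} shows that the nodes with $s_k\in H_N$ take together at most
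\[
(1+N\varepsilon_N)\big(1+\log_2(C_0/\varepsilon_N)\big)=o(N)
\]
Newton steps, and at most as many search steps.

Under \eqref{eqUniform}, take $\varepsilon_N:=\max\{a\sup_t\varphi_N(t),1/N\}$ instead. Then $H_N=\emptyset$.
\end{proof}

\section{Exponential grid error for subanalytic mappings}\label{secMain}

Throughout this section, (A1)--(A3) hold, the graphs of $F$ and $x(\cdot)$ are subanalytic, and $\theta=0$. We take $L,\gamma,\Sigma$, and $d$ from Proposition \ref{propTame} and put
\[
D_k:=\frac{d(t_k)}{h},\qquad c:=\frac{\log Q}{4L^2Q^2}\in(0,1),\qquad\sigma:=\frac{\log Q}{\log(2Q)}\in[1/2,1).
\]

The first lemma shows that the test \eqref{eqTest} finds a suitable order without knowing $\Sigma$. The two terms in its bound come from the distance to $\Sigma$ and from the amplification of earlier errors.

\begin{lemma}\label{lemPredictor}
For each $Q\ge2$ there is $N_0$ such that for each $N\ge N_0$, each $\tau\in(0,h]$, and each $k$ we have
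\[
r_{t_k}(u_k)\le\max\{e^{-cD_k},\tau^\sigma\}.
\]
\end{lemma}
\begin{proof}
Let $N$ be so large that Proposition \ref{propBasic} applies. Fix any $k$ and put
\[
P:=\min\Big\{\frac{D_k}{4L^2Q^2},\ \frac{\log(h/(2\mu\tau))}{\log(2Q)}\Big\}.
\]
We claim that
\begin{equation}\label{eqClaim}
r_{t_k}(u_k)\le C_0Q^2\,hQ^{-P}.
\end{equation}
For $P<2$ this follows from \eqref{eqBasic}. Let $P\ge2$, $p:=\lfloor P\rfloor$, and $y_i:=x(t_i)$. We have $p+1\le D_k/2$, and $D_k\le k$ because $0\in\Sigma$. So the interval $[t_k-(p+1)h,t_k]$ lies in $[0,T]$, and $d\ge d(t_k)/2$ on it. For $2\le j\le p$ and $i\in\{k-1,k\}$, the formula
\[
\Delta^jy_i=h^j\int_{[0,1]^j}x^{(j)}\big(t_i-h(\xi_1+\dots+\xi_j)\big)\,d\xi
\]
and Proposition \ref{propTame}(iii) give
\begin{equation}\label{eqExact}
\|\Delta^jy_i\|\le hL\Big(\frac{2Lp}{D_k}\Big)^{j-1}\le hL(2LQ^2)^{1-j}\le\tfrac12hQ^{-j}.
\end{equation}
Since $\|x_i-y_i\|\le\mu\tau$ for each $i$ and $(2Q)^p\le h/(2\mu\tau)$, we also have
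\begin{equation}\label{eqNoise}
\sum_{j=0}^{p-1}\|\Delta^jx_{k-1}-\Delta^jy_{k-1}\|\le2^p\mu\tau\le\tfrac12hQ^{-p}.
\end{equation}
By \eqref{eqExact} and \eqref{eqNoise}, the inequality in \eqref{eqTest} holds for $2\le j<p$. Thus $m\ge p$, and \eqref{eqGregory} yields
\[
u_k-y_k=\sum_{j=0}^{p-1}\big(\Delta^jx_{k-1}-\Delta^jy_{k-1}\big)-\Delta^py_k+\sum_{j=p}^{m-1}\Delta^jx_{k-1}.
\]
We estimate the three terms by \eqref{eqNoise}, \eqref{eqExact}, and \eqref{eqTest}, respectively, and get
\[
\|u_k-y_k\|\le\big(\tfrac12+\tfrac12+2\big)hQ^{-p}\le3Q\,hQ^{-P}.
\]
As $C_0\ge3\mu$, the claim follows from \eqref{eqEquiv}.

Finally, $hQ^{-P}=\max\{he^{-cD_k},(2\mu)^\sigma h^{1-\sigma}\tau^\sigma\}$. In view of \eqref{eqClaim}, it suffices to take $N$ so large that $C_0Q^2\max\{h,(2\mu)^\sigma h^{1-\sigma}\}\le1$.
\end{proof}

A node may be arbitrarily close to $\Sigma$. For such nodes we need a bound on the corrector that does not depend on $t$.

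\begin{lemma}\label{lemCorrector}
There is $C_1>0$ such that for each $t\in[0,T]$, each $u\in\ball[x(t),\alpha]$ with $r_t(u)\le\bar r$, and each $\Lambda\ge2$, Algorithm \ref{algCorr} with $\tau=e^{-\Lambda}$ takes at most $C_1$ search steps and at most $C_1\log\Lambda$ Newton steps.
\end{lemma}
\begin{proof}
Let $\varrho_i$ be the residual before the $i$-th pass through the corrector, and let $\vartheta_i:=\varrho_{i+1}/\varrho_i\le1/2$. Note that $\nu\varrho_i<1$. By Proposition \ref{propTame}(i), a sequence in $E(t,\delta)$ in which each term is at most $2^{-b}$ times the previous one has at most
\begin{equation}\label{eqCount}
L\big(1+Lb^{-1}\log_2(1/\delta)\big)
\end{equation}
terms.

If the $i$-th pass contains a search step, then $\nu^2\omega(t,\nu\varrho_i)>1/2$ by \eqref{eqPass}. So \eqref{eqCount} with $b=1$ and $\delta=1/(2\nu^2)$ bounds the number of search steps. Moreover, every pass satisfies $\vartheta_i\le\nu^2\omega(t,\nu\varrho_i)$, whether the Newton point is accepted or not.

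For $j=0,1,\dots$, say that the $i$-th pass is of class $j$ if $2^{-2^{j+1}}<\vartheta_i\le2^{-2^j}$. For such a pass, $\nu\varrho_i\in E(t,\nu^{-2}2^{-2^{j+1}})$, and all later residuals are at most $2^{-2^j}\varrho_i$. By \eqref{eqCount} with $b=2^j$, each class contains at most $L(1+2L+2L\log_2\nu)$ passes. Every pass except the last has $\vartheta_i>\varrho_{i+1}>e^{-\Lambda}$, so it belongs to a class with $2^j<2\Lambda$. There are at most $2+\log_2\Lambda$ such classes.
\end{proof}

We can now prove the main result. Far from $\Sigma$, extrapolation enlarges the residual from $\tau$ to at most $\tau^\sigma$, and for large $Q$ a single Newton step recovers this loss.

\begin{theorem}\label{thmMain}
Assume {\rm (A1)--(A3)} and suppose that the graphs of $F$ and $x(\cdot)$ are subanalytic. Then there is $Q_0\ge2$ such that for each $Q\ge Q_0$ there are $C>0$ and $N_0\in\mathbb N$ with the following property. For each $N\ge N_0$, each $\Lambda\ge\log^2N$, and each $u_0\in\ball[x(0),\ell h]$, Algorithm \ref{algPath} with $\tau:=e^{-\Lambda}$ and $\theta:=0$ satisfies
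\begin{equation}\label{eqMain}
\max_{0\le k\le N}\|x_k-x(t_k)\|\le\mu e^{-\Lambda},\qquad W\le N+CN\log\Big(1+\frac\Lambda N\Big),\qquad W_s\le C\log N.
\end{equation}
For $2\le Q<Q_0$ the same holds with the first term $N$ in the bound on $W$ replaced by $CN$.
\end{theorem}
\begin{proof}
Put
\[
q:=1+\gamma/2,\qquad Q_0:=4^{1/\gamma},\qquad n_Q:=\Big\lceil\frac{\log(1/\sigma)}{\log q}\Big\rceil,\qquad D^*:=\frac{4}{c\gamma}\log\frac1h.
\]
If $Q\ge Q_0$, then $\sigma q\ge1$, so $n_Q=1$. Fix any $Q\ge2$. Take $N_0$ so large that Proposition \ref{propBasic} and Lemma \ref{lemPredictor} apply and that, whenever $N\ge N_0$ and $\Lambda\ge\log^2N$, we have
\[
\Lambda\ge2,\qquad D^*\ge1,\qquad\nu^3Lh\le1,\qquad\tau\le\tau^\sigma\le h^{4/\gamma}\le h.
\]
The error estimate follows from \eqref{eqBasic}. To count the steps, call the node $t_k$ \emph{regular} if $D_k\ge D^*$, and \emph{singular} otherwise.

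Fix any regular node. By Lemma \ref{lemPredictor}, $r_{t_k}(u_k)\le h^{4/\gamma}$. Let $u$ be an iterate of the corrector with residual $r\in(0,h^{4/\gamma}]$, so that $r^{\gamma/2}\le h^2$. Since $d(t_k)\ge h$, Proposition \ref{propTame}(ii) and \eqref{eqPass} give
\[
r_{t_k}(\Nw_{t_k}(u))\le\nu^3Lh^{-1}r^{1+\gamma}\le\nu^3Lh\,r^q\le r^q\le r/2.
\]
So no search step occurs at this node. By Lemma \ref{lemPredictor}, the residual after $i$ Newton steps is at most $\exp(-q^i\min\{cD_k,\sigma\Lambda\})$. This is at most $\tau$ once $q^i\ge\max\{\Lambda/(cD_k),1/\sigma\}$. Hence the node takes at most
\[
n_Q+\frac1{\log q}\log^+\frac{\Lambda}{cD_k}
\]
Newton steps.

There are at most $N$ regular nodes, because $t_0$ is singular. For each integer $j\ge1$, at most $2\,\#\Sigma$ nodes satisfy $j\le D_k<j+1$. For each $a>0$,
\[
\sum_{j=1}^N\log^+\frac aj\le\int_0^N\log^+\frac as\,ds\le2N\log\Big(1+\frac aN\Big),
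\]
since the integral equals $a$ for $a\le N$ and $N(1+\log(a/N))$ for $a\ge N$. Take $a:=\Lambda/c$ and use $\log(1+s/c)\le c^{-1}\log(1+s)$. We see that the regular nodes take together at most
\[
n_QN+\frac{4\,\#\Sigma}{c\log q}\,N\log\Big(1+\frac\Lambda N\Big)
\]
Newton steps.

The number of singular nodes is at most $(2D^*+1)\,\#\Sigma=O(\log N)$. By Lemma \ref{lemCorrector}, they take $O(\log N)$ search steps and $O(\log N\log\Lambda)$ Newton steps. Finally, $\log^2N\le\min\{\Lambda,N\}\le2N\log(1+\Lambda/N)$, and therefore
\[
\log N\log\Lambda\le\log^2N+\log N\log\Big(1+\frac\Lambda N\Big)\le3N\log\Big(1+\frac\Lambda N\Big).
\]
Adding the two contributions completes the proof.
\end{proof}

The choices $\Lambda=\log^2N$, $\Lambda=\varepsilon N/C$, and $\Lambda=(e^{(\beta-1)/C}-1)N$ give the following statements.

\begin{corollary}\label{corMain}
Let the assumptions of Theorem \ref{thmMain} hold, and fix $Q\ge Q_0$, $\varepsilon>0$, and $\beta>1$. For large $N$, Algorithm \ref{algPath} attains the grid error
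\begin{enumerate}
\item[\rm (i)] $\mu N^{-\log N}$, which is $o(h^p)$ for every $p$, with at most $N+C\log^2N$ Newton steps;
\item[\rm (ii)] $\mu\exp(-\varepsilon N/C)$ with at most $(1+\varepsilon)N$ Newton steps;
\item[\rm (iii)] $\mu\exp\big(-(e^{(\beta-1)/C}-1)N\big)$ with at most $\beta N$ Newton steps.
\end{enumerate}
\end{corollary}

\begin{remark}\label{remPath}
If $\gph F$ is subanalytic and $x(t)$ is the only solution of $0\in G_t(u)$ in $\ball[x(t),\alpha]$ for each $t$, then the graph of $x(\cdot)$ is automatically subanalytic. Indeed, it is a connected component of the definable set $\{(t,u)\in[0,T]\times\ball[0,R]:0\in F(t,u)\}$ for large $R$.
\end{remark}

\begin{remark}
We count Newton steps and approximation steps in exact arithmetic. The predictor needs neither, but it updates a table of differences. Since $P\le\Lambda$ in Lemma \ref{lemPredictor} when $h\le1$, Theorem \ref{thmMain} remains true under the restriction $m\le\Lambda$. The predictor then costs $O(n\min\{\Lambda,N\})$ arithmetic operations per node.

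The constant $K$ may be exponential in $n$, but it multiplies only $W_s=O(\log N)$. The estimates of the error, of $W$, and of $W_s$ remain valid if the search is replaced by any procedure that returns a point of $\ball[x(t),\alpha]$ with at most half the residual. By \eqref{eqEquiv}, a fixed number of iterations of a uniform contraction towards $x(t)$ is such a procedure.
\end{remark}

\section{Optimality of the exponential rate}\label{secLower}

We show that the rate in Corollary \ref{corMain}(iii) cannot be improved, apart from constants, even for scalar analytic equations. The argument extends to paths the adversary technique used for a single equation by R.~Brent, S.~Winograd, and P.~Wolfe \cite{BWW73}.

Let $T=1$ and $\mathcal R:=[0,1]\times[-1,1]$. Denote by $\mathcal F$ the set of holomorphic functions $g$ on $\mathcal D:=\{(t,u)\in\mathbb C^2:|t|<2,\ |u|<2\}$ that are real for real arguments and satisfy $g(0,\cdot)=0$ and $\|g\|_\infty:=\sup_{\mathcal D}|g|\le1/4$. For $g\in\mathcal F$ let $F(t,u):=u-g(t,u)$ on $\mathcal R$, with empty values elsewhere.

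By Cauchy's estimate, $3/4\le\partial F/\partial u\le5/4$ on $\mathcal R$. So there is a unique solution $x_g(\cdot)$. It is analytic, $|x_g|\le1/4$, and $x_g(0)=0$. The classical Newton rule $(\hat x,\hat y,A,B):=(u,F(t,u),\partial F(t,u)/\partial u,1)$ satisfies the assumptions of Theorem \ref{thmMain}. For $g,\tilde g\in\mathcal F$, the mean value theorem gives
\begin{equation}\label{eqRoots}
\tfrac45\big|(g-\tilde g)(t,x_g(t))\big|\le|x_g(t)-x_{\tilde g}(t)|\le\tfrac43\big|(g-\tilde g)(t,x_g(t))\big|.
\end{equation}

Given numbers $\beta_N\ge1$, a \emph{method with $\beta_N$ evaluations per node} is any deterministic procedure of the following kind. For each $N$, it asks for $F$ and its gradient at no more than $\beta_NN$ points of $\mathcal R$, each chosen on the basis of the earlier answers. Then it returns numbers $x_1,\dots,x_N$. The points need not lie over the grid or be ordered in time.

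\begin{theorem}\label{thmLower}
For each method with $\beta_N$ evaluations per node there is $g\in\mathcal F$ such that
\[
\max_{1\le k\le N}|x_k-x_g(t_k)|\ge e_N:=\exp\big(-e^{20\beta_N}N\big)\quad\text{for infinitely many }N.
\]
\end{theorem}
\begin{proof}
Projecting the outputs onto $[-1,1]$ does not increase the error. So we assume that $x_k\in[-1,1]$, and we treat the points $(t_k,x_k)$ as $N$ additional queries made at the end. We first prove the following claim.

\smallskip
\emph{Let $g^0\in\mathcal F$ be a polynomial, let $b>0$ satisfy $\|g^0\|_\infty+b\le1/4$, and let $Z\subset\mathcal R$ be finite. For each large $N$ there is a polynomial $g\in\mathcal F$ such that $\|g-g^0\|_\infty\le b$, the difference $g-g^0$ and its gradient vanish on $Z$, and the method applied to $g$ has the error at least $3e_N$.}
\smallskip

Put $\beta:=\beta_N$, $M:=3\beta N$, and $\lambda:=b/M$. Let $N$ be so large that $\#Z\le N/4$ and $2^{M+3}/\lambda\le e^M$. We maintain a polynomial $g$, initially $g^0$, and a list of points, initially $Z$. Every query is appended to the list, so it never has more than $M$ entries. Each entry $(s,v)$ is \emph{attached} to one index $k\in\{1,\dots,N\}$ for which $t_k$ is nearest to $s$. Then $|t_j-s|\ge h/2$ for every other $j\in\{1,\dots,N\}$. Let $Y_k$ consist of the entries attached to $k$ and $Y_k'$ of the remaining entries, both with repetitions. Define
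\[
\pi_k(t):=\prod_{\substack{0\le j\le N\\ j\ne k}}\frac{t-t_j}{3}\prod_{(s,v)\in Y_k'}\Big(\frac{t-s}{3}\Big)^2,\qquad\varphi_k(t,u):=\pi_k(t)\prod_{(s,v)\in Y_k}\Big(\frac{u-v}{3}\Big)^2,
\]
and
\[
\Pi_k:=|\pi_k(t_k)|>0,\qquad P_k:=\prod_{(s,v)\in Y_k}\frac{|x_g(t_k)-v|}{3}.
\]
All factors have modulus at most one on $\mathcal D$. The polynomial $\varphi_k$ and its gradient vanish at every entry of the list, and $\varphi_k(t_j,\cdot)=0$ for each $j\ne k$, including $j=0$.

Suppose that the method asks about a point $(s,v)$, to be attached to $k$. Before appending it, compare $g$ with $\tilde g:=g+\lambda\varphi_k$. Both belong to $\mathcal F$, since there are at most $M$ updates. Both agree with all earlier answers, and their solutions coincide at each node other than $t_k$. By \eqref{eqRoots}, the points $\xi:=x_g(t_k)$ and $\tilde\xi:=x_{\tilde g}(t_k)$ satisfy
\[
\tfrac45\lambda\Pi_kP_k^2\le|\xi-\tilde\xi|\le P_k.
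\]
For each $(s',v')\in Y_k$ we have $P_k\le|\xi-v'|/3$, and so $|\tilde\xi-v'|\ge|\xi-v'|/2$. At least one of $\xi$ and $\tilde\xi$ is at distance $\frac25\lambda\Pi_kP_k^2$ or more from $v$. Take the corresponding polynomial as the new $g$, answer the query according to it, and append $(s,v)$. The numbers $P_j$ with $j\ne k$ do not change, while the new value of $P_k$ is at least
\begin{equation}\label{eqRecursion}
2^{-M}P_k\cdot\tfrac2{15}\lambda\Pi_kP_k^2\ge2^{-M-3}\lambda\Pi_kP_k^3\ge e^{-M}\Pi_kP_k^3.
\end{equation}

The final polynomial $g$ agrees with all answers, so the method applied to it produces exactly this run. From now on, $Y_k,\Pi_k$, and $P_k$ denote the final values. The number $\Pi_k$ can only decrease during the run. If no point of $Z$ is attached to $k$, then initially $P_k=1$, and \eqref{eqRecursion} gives
\begin{equation}\label{eqPk}
\log(1/P_k)\le3^{\#Y_k}\big(M+\log(1/\Pi_k)\big).
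\end{equation}
For each $s\in[0,1]$,
\[
\sum_{\substack{1\le k\le N\\|t_k-s|\ge h/2}}\log\frac3{|t_k-s|}\le2\sum_{i=1}^N\log\frac{6N}{i}\le2N\log(6e)\le6N.
\]
Hence $\sum_k\log(1/\Pi_k)\le6N(N+1+2M)\le18NM$. Also $\sum_k\#Y_k\le3\beta N$. Thus at most $N/4$ indices have $\log(1/\Pi_k)>72M$, at most $N/4$ have $\#Y_k>12\beta$, and at most $N/4$ have a point of $Z$ attached. For any remaining index $k$, \eqref{eqPk} gives
\[
\log(1/P_k)\le219\,\beta\,3^{12\beta}N\le e^{20\beta}N.
\]
Since $(t_k,x_k)\in Y_k$, we get $|x_k-x_g(t_k)|\ge3P_k\ge3e_N$. The claim is proved.

Now let $g_0:=0$ and $b_1:=1/8$. At stage $i\ge1$, apply the claim to $g_{i-1}$, $b_i$, and the set of all points queried at the earlier stages. Use a number $N_i$ larger than those used before, call the resulting polynomial $g_i$, and put $b_{i+1}:=\frac12\min\{b_i,e_{N_i}\}$. Since $\sum_ib_i\le1/4$, the claim applies at every stage, and $(g_i)$ converges uniformly on $\mathcal D$ to some $g\in\mathcal F$ with $\|g-g_i\|_\infty\le e_{N_i}$.

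The functions $g$ and $g_i$ have the same values and gradients at the points queried at stage $i$. So for $N=N_i$ the method returns the same output for both. By \eqref{eqRoots}, its error for $g$ is at least $3e_{N_i}-\frac43e_{N_i}\ge e_{N_i}$.
\end{proof}

\begin{remark}
For $g\in\mathcal F$, Algorithm \ref{algPath} uses one evaluation for each approximation step. By Proposition \ref{propBasic} and \eqref{eqMain}, it needs at most $\frac52N+CN\log(1+\Lambda/N)$ evaluations when $Q\ge Q_0$ and $N$ is large. With $\beta\ge3$ evaluations per node it therefore attains the error $\mu\exp(-c'e^{c'\beta}N)$, where $c'>0$ depends neither on $\beta$ nor on $N$. By Theorem \ref{thmLower}, both the exponential dependence on $N$ and the doubly exponential dependence on $\beta$ are optimal.
\end{remark}

\section{Implementation for generalized equations}\label{secAppl}

Consider the parametric generalized equation
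\begin{equation}\label{eqGE}
0\in f(t,x(t))+\Phi(x(t))\quad\text{for each}\quad t\in[0,T],
\end{equation}
where $f:\R\times\R^n\longrightarrow\R^n$ is continuously differentiable and $\Phi:\R^n\tto\R^n$ is maximal monotone. The resolvent $(I_n+\Phi)^{-1}$ is single-valued and nonexpansive on $\R^n$. So \eqref{eqGE} is equivalent to \eqref{eqProblem} with the locally Lipschitz continuous mapping
\[
F(t,u):=u-(I_n+\Phi)^{-1}\big(u-f(t,u)\big).
\]
We use the rule
\begin{equation}\label{eqRule}
(\hat x,\hat y):=(u,F(t,u)),\qquad A\in\partial_BG_t(u),\qquad B:=I_n,
\end{equation}
where $\partial_BG_t(u)$ is the set of limits of Jacobians of $G_t$ at points of differentiability tending to $u$. Recall that a mapping is \emph{strongly regular} at a point of its graph if its inverse has a single-valued Lipschitz continuous localization there.

\begin{proposition}\label{propGE}
Let $x(\cdot)$ be a continuous solution of \eqref{eqGE} such that $f(t,\cdot)+\Phi$ is strongly regular at $(x(t),0)$ for each $t\in[0,T]$. Then the rule \eqref{eqRule} satisfies {\rm (A1)--(A3)}. If, in addition, $f$ and $\Phi$ have subanalytic graphs, then Theorem \ref{thmMain} applies.
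\end{proposition}
\begin{proof}
We claim that there are $\alpha>0$ and $\delta>0$ such that
\begin{equation}\label{eqBiLip}
\|G_t(u)-G_t(u')\|\ge\delta\|u-u'\|\quad\text{for each}\quad t\in[0,T]\quad\text{and}\quad u,u'\in\ball[x(t),2\alpha].
\end{equation}
If not, there are $t_i\to t$ and distinct points $u_i,u_i'\to x(t)$ such that $a_i:=F(t_i,u_i)$ and $a_i':=F(t_i,u_i')$ satisfy $a_i-a_i'=o(\|u_i-u_i'\|)$. Put $p_i:=u_i-a_i$. By the definition of $F$,
\[
y_i:=a_i-f(t_i,u_i)+f(t,p_i)\in f(t,p_i)+\Phi(p_i).
\]
Define $p_i'$ and $y_i'$ in the same way. Both $(p_i,y_i)$ and $(p_i',y_i')$ tend to $(x(t),0)$, and $p_i-p_i'=u_i-u_i'+o(\|u_i-u_i'\|)$. The differences $f(t_i,u_i)-f(t_i,u_i')$ and $f(t,p_i)-f(t,p_i')$ both equal $\nabla_xf(t,x(t))(u_i-u_i')+o(\|u_i-u_i'\|)$. Hence $y_i-y_i'=o(\|p_i-p_i'\|)$ with $p_i\ne p_i'$ for large $i$, which contradicts strong regularity.

Inequality \eqref{eqBiLip} gives (A3) and $\|A^{-1}\|\le1/\delta$. At a point of differentiability, the rows of $(\nabla G_t\mid-I_n)$ are regular normals to $\gph G_t$. Passing to the limit, we get $(A,I_n)\in\Areg G_t(\hat x,\hat y)$. The bounds in (A2) now follow from the Lipschitz continuity of $F$ on bounded sets. If $|s-t|$ is small, then $x(s)\in\ball[x(t),\alpha]$ by uniform continuity, and
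\[
\delta\|x(s)-x(t)\|\le\|F(t,x(s))\|=\|F(t,x(s))-F(s,x(s))\|.
\]
So $x(\cdot)$ is Lipschitz continuous, and (A1) holds.

Under the additional assumption, $f$ and the resolvent are continuous and have subanalytic graphs. They are therefore definable on compact boxes, and so is $F$. Thus $\gph F$ is subanalytic. Remark \ref{remPath} and \eqref{eqBiLip} give the same for $x(\cdot)$.
\end{proof}

The proposition covers strongly regular variational inequalities with an analytic $f$ over closed convex semialgebraic sets, such as polyhedra or the semidefinite cone. Strict complementarity is not required. For such data, the order $O(h^4)$ from \cite{DKRV13}, which needs only finite smoothness, is replaced by an exponential rate.

\begin{example}
Both diode circuits in \cite[Example 7.2]{RV24} have the form \eqref{eqGE} with $n=1$, an analytic $f$ satisfying $\partial f/\partial x>0$, and a semialgebraic maximal monotone $\Phi$. They are strongly regular at each solution, so Proposition \ref{propGE} applies. For the ideal diode, $f(t,x)=\operatorname{arsinh}x-\sin(2\pi t)$ and $\Phi=N_{[0,\infty)}$. The solution $x(t)=\max\{0,\sinh(\sin(2\pi t))\}$ has kinks, and in \cite{RV24} it is computed with a heuristic adaptive step size. Corollary \ref{corMain} gives an exponentially small error at every node of the uniform grid with $(1+\varepsilon)N$ Newton steps.
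\end{example}

\section{Conclusion}

Uniform semismoothness$^*$ cannot be omitted for the one-step path-following method, but it becomes unnecessary once the Newton step is safeguarded by a residual satisfying an error bound. Semismoothness$^*$ almost everywhere then gives the grid error $o(h)$ at asymptotically the same cost, for most small shifts. For subanalytic inclusions, a predictor of variable order gives the error $O(e^{-c/h})$ with $1+\varepsilon$ Newton steps per node on average, and this rate is optimal up to the constant in the exponent.

The constants $Q_0$ and $C$ depend on the problem, and our proofs do not compute them. The work is also uneven, since it concentrates near finitely many exceptional times. Explicit constants for complementarity problems and an analysis in finite precision are left for further study.

\begin{thebibliography}{99}

\bibitem{BCS20} N.~Bastianello, R.~Carli, and A.~Simonetto, Extrapolation-based prediction-correction methods for time-varying convex optimization, arXiv:2004.11709.

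\bibitem{BDL09} J.~Bolte, A.~Daniilidis, and A.~Lewis, Tame functions are semismooth, \emph{Math. Program.} 117 (2009), 5--19.

\bibitem{BDLS07} J.~Bolte, A.~Daniilidis, A.~Lewis, and M.~Shiota, Clarke subgradients of stratifiable functions, \emph{SIAM J. Optim.} 18 (2007), 556--572.

\bibitem{BWW73} R.~Brent, S.~Winograd, and P.~Wolfe, Optimal iterative processes for root-finding, \emph{Numer. Math.} 20 (1973), 327--341.

\bibitem{DGG24} Q.~Dong, P.~Grigas, and V.~Gupta, Beyond discretization: learning the optimal solution path, arXiv:2410.14885.

\bibitem{DKRV13} A.~L.~Dontchev, M.~I.~Krastanov, R.~T.~Rockafellar, and V.~M.~Veliov, An Euler--Newton continuation method for tracking solution trajectories of parametric variational inequalities, \emph{SIAM J. Control Optim.} 51 (2013), 1823--1840.

\bibitem{D86} L.~van den Dries, A generalization of the Tarski--Seidenberg theorem, and some nondefinability results, \emph{Bull. Amer. Math. Soc.} 15 (1986), 189--193.

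\bibitem{DM96} L.~van den Dries and C.~Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.

\bibitem{GO21} H.~Gfrerer and J.~V.~Outrata, On a semismooth$^*$ Newton method for solving generalized equations, \emph{SIAM J. Optim.} 31 (2021), 489--517.

\bibitem{J07} A.~Jourani, Radiality and semismoothness, \emph{Control Cybernet.} 36 (2007), 669--680.

\bibitem{KMT25} T.~Kamijima, N.~Marumo, and A.~Takeda, A simple yet highly accurate prediction-correction algorithm for time-varying optimization, arXiv:2504.05798.

\bibitem{K95} A.~S.~Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{LNK18} D.~Liao-McPherson, M.~Nicotra, and I.~Kolmanovsky, A semismooth predictor corrector method for real-time constrained parametric optimization with applications in model predictive control, \emph{57th IEEE Conference on Decision and Control}, 2018; arXiv:1812.01634.

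\bibitem{RW98} R.~T.~Rockafellar and R.~J.-B.~Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{R25} T.~Roubal, A note on the uniformity of strong subregularity around the reference point, arXiv:2505.03605.

\bibitem{R26} T.~Roubal, On semilocal convergence of a semismooth$^*$ Newton method, arXiv:2611.32177.

\bibitem{RV24} T.~Roubal and J.~Valdman, On semismooth$^*$ path-following method and uniformity of strong metric subregularity at/around the reference point, arXiv:2410.23871.

\bibitem{RV25} T.~Roubal and J.~Valdman, On semismooth$^*$ path-following method for parametric inclusions, \emph{Set-Valued Var. Anal.} 33 (2025), article 46.

\bibitem{W65} H.~Whitney, Tangents to an analytic variety, \emph{Ann. of Math.} 81 (1965), 496--549.

\end{thebibliography}

\end{document}
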